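# What Small Coalitions Can Detect: A Square-Root Threshold for Collaborative Equilibria in Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** To test whether a joint action is a $k$-strong Nash equilibrium, one evaluates every deviation by at most $k$ of the $n$ agents and records whether it helps. In covering games, this test guarantees near-optimal welfare only when $k$ is close to $n$. We ask what the best test based on the same evaluations can guarantee, provided that some joint action passes it in every game.

For covering games, with evaluations that are pooled and accurate to $\beta$ bits, the answer is governed by $S=k\min\{k,\beta\}/n$. The best guarantee is at most $1/2+O(S)$. It equals $1-\Theta(\ln S/S)$ when $S\ge2$ and $k$ is below a small constant fraction of $n$. With exact evaluations, the coalition size needed for any fixed accuracy thus falls to order $\sqrt n$.

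For every nondecreasing concave welfare rule, we design a utility whose exact evaluations guarantee $1-O(\sqrt n/k)$. Without design, some such rules admit no guarantee above $1/2+O(k/n)$. For $k=o(\sqrt n)$, no local utility rule improves asymptotically on the unilateral guarantee $1-1/\mathrm e$ in covering games. These results concern information, and make no claim about running time.

## I. Introduction

A robot fleet or sensor network that lets its members choose their own tasks can settle in a poor allocation. One remedy is to let groups of agents revise their actions together. Ferguson, Paccagnan, Pradelski and Marden [1], [2] model this as a common-interest game in which any $k$ agents may deviate jointly. The system comes to rest at a $k$-strong Nash equilibrium [3]. For resource allocation games, they compute the worst-case efficiency of these states by a linear program, and they bound the further gain from designing the agents' utility.

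In large systems these gains require large coalitions. If $k=o(n)$, a $k$-strong equilibrium of a covering game can have about half the optimal welfare, as can an ordinary Nash equilibrium. However, the equilibrium test discards most of what the coalitions measure. A deviation that loses a little is treated like one that loses a lot, although the way the losses change with coalition size may point to a much better allocation. This leads to two questions:

(i) How much welfare can be guaranteed by a stability criterion that sees only the deviations of at most $k$ agents?

(ii) Can the guarantee be raised by designing the quantity that coalitions evaluate?

The strong price of anarchy has been studied in scheduling and network formation [4], smooth games [5] and set packing [6], with stability defined by the absence of profitable deviations. For $k=1$ and nondecreasing concave welfare, the worst-case guarantee is $1/2$ without design [7] and $1-1/\mathrm e$ with it [8], [9]. To our knowledge, the stability criterion itself has not been optimized.

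The closest work concerns set functions observed on small sets. For general submodular maximization, $k$-wise evaluations guarantee at most a $k/n$ fraction of the optimum [10]. For coverage, Linial and Nisan [11] showed that unions of $k$ out of $n$ sets approximately determine the full union once $k\gg\sqrt n$, and not before. The error decays exponentially in $k^2/n$, up to logarithmic factors in the exponent [12].

In our terms, those results treat deviations from the empty allocation, and our scale $\sqrt n$ is the same as in [11]. Two things differ here. Deviating agents abandon resources as well as acquire them, and the optimal error turns out to decay only polynomially. Also, a criterion may choose which states to accept, so an impossibility proof must defeat it at every state of one game.

Our main results are the following.

**Theorem 1 (Quantify the best criterion).** For covering games, we locate the threshold for near-optimality in terms of coalition size and precision. Above the threshold, and for $k$ below a constant fraction of $n$, we determine the optimal loss up to constant factors.

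**Theorem 2 (Design what is evaluated).** With exact evaluations, utility design makes coalitions of order $\sqrt n$ sufficient for every nondecreasing concave welfare rule. No local utility rule lowers this order for covering games.

## II. Decision-Making Model

We write $[n]=\{1,\dots,n\}$, $x^{\underline y}$ for the falling factorial, and $\mathrm e$ for Euler's number. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### A. Strong Nash Equilibria

Each agent $i\in N=[n]$ has a finite set of labelled actions. A joint action $a$ has welfare $W(a)\ge0$, and we assume that the optimum $W^\star=\max_aW(a)$ is positive. For $\Gamma\subseteq N$, the joint action $(b_\Gamma,a_{-\Gamma})$ follows $b$ on $\Gamma$ and $a$ elsewhere. Let $\operatorname{dist}(a,b)$ count the agents on which $a$ and $b$ differ.

A joint action $a$ is a *$k$-strong Nash equilibrium* if $W(a)\ge W(b)$ whenever $\operatorname{dist}(a,b)\le k$. The *$k$-strong price of anarchy* of a class of games is the infimum of $W(a)/W^\star$ over their equilibria.

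### B. Stability Criteria

The *$k$-table* at $a$ consists of the action labels, the joint action $a$, and the values $W(b)$ for all $b$ with $\operatorname{dist}(a,b)\le k$. Fix a precision $1\le\beta\le\infty$. A *reading* of the table replaces each $W(b)$ by any number $\widetilde W(b)$ with
$$|\widetilde W(b)-W(b)|\le2^{-\beta}W(b).$$

**Definition 1.** A *criterion* is a set of tables, said to be accepted. It is *admissible* for a class of games if every game in the class has a joint action all of whose readings are accepted. Its *guarantee* is the infimum of $W(a)/W^\star$ over all games in the class and all $a$ with an accepted reading.

For $\beta=\infty$, the $k$-strong equilibrium test is admissible, and its guarantee is the $k$-strong price of anarchy. A general criterion may use the sizes of the losses and may combine the reports of different coalitions.

All of our impossibility results use the following observation.

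**Proposition 1.** *Let $G^0$ be a game in the class. Suppose that for every joint action $a$ the class contains a game $G^a$ whose exact table at $a$ is a reading of the table of $G^0$ at $a$, and in which $a$ attains at most a fraction $\rho$ of the optimum. Then every admissible criterion has guarantee at most $\rho$.*

Indeed, the criterion accepts all readings of some $a$ in $G^0$, so it accepts $a$ in $G^a$. We call $G^a$ a *twin* of $G^0$ at $a$.

### C. Summary of Contributions

The table lists limiting guarantees as $n\to\infty$ with exact evaluations. The values $1/2$ and $1-1/\mathrm e$ are attained by the unilateral results [7]–[9]. The remaining bounds are proved below.

| Welfare rule | Criterion | $k\ll\sqrt n$ | $\sqrt n\ll k\ll n$ |
|---|---|---|---|
| Covering | $k$-strong equilibrium | $1/2$ | $1/2$ |
| Covering | $k$-strong equilibrium, best utility rule | $1-1/\mathrm e$ | at most $2/3$ |
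| Covering | Best criterion | $1/2$ | $1$ |
| Worst concave | Best criterion | $1/2$ | $1/2$ |
| Covering or worst concave | Best criterion, best utility rule | $1-1/\mathrm e$ | $1$ |

## III. Resource Allocation Problems

### A. Definition

As in [1], each action is a set of resources, and resource $r$ has value $v_r\ge0$. If $|a|_r$ agents use $r$ under $a$, then
$$W(a)=\sum_rv_r\,w(|a|_r),\qquad U(a)=\sum_rv_r\,u(|a|_r).$$
Here $w$ is the welfare rule and $u$ is a designed local utility rule, with $w(0)=u(0)=0$. *Covering games* have $w(j)=\min\{j,1\}$.

The following *pair game*, adapted from [6], shows the limits of $k$-strong equilibria in covering games. Each of $n\ge2$ agents has actions $0$ and $1$. For each ordered pair $i\ne j$, a resource of value $1/(n(n-1))$ belongs to action $0$ of $i$ and action $1$ of $j$. Action $1$ of each agent also contains a private resource of value $p/n$. The all-zero and all-one states have welfare $1$ and $1+p$.

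Suppose $u(1)=1$ and $u(2)=1+\gamma$. When $\zeta$ agents leave the all-zero state, $U$ changes by
$$\frac{p\zeta}{n}-(1-\gamma)\frac{\zeta(n-\zeta)}{n(n-1)}.\tag{1}$$
For $\gamma\le1$, that state is therefore a $k$-strong equilibrium of $U$ when $p=(1-\gamma)(n-k)/(n-1)$. Taking $u=w$ bounds the $k$-strong price of anarchy by $1/2+O(k/n)$.

No utility rule raises it above $2/3+O(k/n)$. For $\gamma\le1/2$, this follows from the pair game. For $\gamma>1/2$, an agent is content to share a resource of value $1$ instead of covering one of value $\gamma$. If $u(1)\le0$, an agent is content to stay idle.

### B. The Optimal Guarantee

Let $\Phi(n,k,\beta)$ be the supremum of the guarantees of admissible criteria for covering games with $n$ agents. Put
$$S=\frac{k\min\{k,\beta\}}{n}.$$

**Theorem 1.** *There are absolute constants $C,c>0$ such that, for all $1\le k\le n$ and $1\le\beta\le\infty$:*

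*(a) $\Phi\ge1-C\,\dfrac{\ln S}{S}$ if $S\ge2$;*

*(b) $\Phi\le1-c\,\dfrac{\ln S}{S}$ if $S\ge2$ and $k\le cn$;*

*(c) $\Phi\le\dfrac12+CS$.*

The appendix contains the proof. The criterion in (a) assigns to every proposed joint action $b$ the *score*
$$\widehat W(a,b)=\sum_{\zeta=0}^k\lambda_\zeta\binom n\zeta^{-1}\sum_{|\Gamma|=\zeta}\widetilde W(b_\Gamma,a_{-\Gamma}).\tag{2}$$
It accepts $a$ if no score is appreciably larger than $\widetilde W(a)$. The weights $\lambda_\zeta$ do not depend on the game, and they solve a linear program with $O(n^2)$ constraints. They play the role of the dual multipliers for coalition sizes in [1], except that they may be negative.

The score estimates a deviation far larger than any in the table. Let $W_\tau(a,b)$ be the expected welfare when each agent independently switches from $a_i$ to $b_i$ with probability $\tau$. We show that $\widehat W(a,b)$ approximates $W_\tau(a,b)$ for $\tau$ close to $1$. Part (b) shows that the effect of the last few agents to switch can be hidden from the table.

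Two special cases illustrate the theorem. With exact evaluations, small fixed $\varepsilon$ and large $n$, the coalition size needed for a guarantee of $1-\varepsilon$ is
$$\Theta\Big(\sqrt{n\,\varepsilon^{-1}\ln(1/\varepsilon)}\Big).$$
If instead $k=\alpha n$ for a small fixed $\alpha$, then $O(\alpha^{-1}\varepsilon^{-1}\ln(1/\varepsilon))$ bits per evaluation suffice for all large $n$. In both cases, $k$-strong equilibria guarantee only about $1/2$.

At the cost of a logarithmic factor, this gain is available through ordinary better-response dynamics.

**Proposition 2.** *Let $0<\varepsilon\le1/4$ and $k\le n$, with $k^2>14(n/\varepsilon)\ln(32n/\varepsilon)$. There is a common-interest objective $\widehat V(a)$, determined by the exact $k$-table at $a$, such that in every covering game every pure Nash equilibrium of $\widehat V$ has welfare at least $(1-2\varepsilon)W^\star$.*

Here coalitions only evaluate deviations, and agents move one at a time. The objective $\widehat V$ does not come from a local utility rule, and computing it involves a maximization over proposals.

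### C. Utility Design

We now take $\beta=\infty$ and let coalitions report $U$ in place of $W$. Criteria are defined as before on the table of $U$, and guarantees are still measured by $W$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $1\le k\le n$ and exact evaluations:*

*(a) For every nondecreasing concave $w$, there are a nonnegative utility rule $u$ and an admissible criterion on the table of $U$ with guarantee at least $1-C\sqrt n/k$.*

*(b) For some nondecreasing concave $w$, depending on $n$ and $k$, every admissible criterion on the table of $W$ has guarantee at most $1/2+Ck/n$.*

*(c) For covering games, every admissible criterion has guarantee at most $1-1/\mathrm e+Ck/\sqrt n$, even if it sees the tables of all local utility rules at once.*

The proof is in the appendix. Design serves a different purpose here than in [1]. The rule $u$ in (a) is a close approximation of $w$, chosen so that its values can be extrapolated. By (b), this small change can reduce the required coalition size from order $n$ to order $\sqrt n$. Part (c) also covers the size-dependent rules considered in [1], whenever they yield an admissible criterion.

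## Conclusion

In covering games, coalitions must have linear size to leave a bad equilibrium by a profitable deviation. The pooled evaluations of coalitions of order $\sqrt n$ already reveal that the equilibrium is bad, and smaller coalitions cannot do so in general. Utility design extends the positive result to all nondecreasing concave welfare rules. We have not shown that the rate in Theorem 2(a) is optimal, nor determined $\Phi$ for $k$ close to $n$.

## Appendix

For integers $e,o\ge0$ with $e+o\le n$, let
$$g_{e,o}(\zeta)=\frac{\zeta^{\underline e}\,(n-\zeta)^{\underline o}}{n^{\underline{e+o}}}.$$
This is the probability that a uniformly random coalition of size $\zeta$ contains $e$ given agents and omits $o$ others.

**Lemma 1.** *For $1/2\le\tau<1$ there are real numbers $\lambda_0,\dots,\lambda_k$ with*
$$\max_{e,o}\Big|\sum_{\zeta}\lambda_\zeta g_{e,o}(\zeta)-\tau^e(1-\tau)^o\Big|+2^{-\beta}\sum_\zeta|\lambda_\zeta|\ \le\ \eta:=2\exp\Big(-\frac{(1-\tau)S}{14}\Big).$$

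*Proof.* We combine duality with a complex-analytic bound, following the method of [13] and in the spirit of [14].

*1) Duality:* By linear programming duality, the minimum of the left side over $\lambda$ is the maximum of $F(\tau)$, where
$$F(t)=\sum_{e,o}\theta_{e,o}\,t^e(1-t)^o.$$
The maximum is over real $\theta$ with $\sum|\theta_{e,o}|\le1$ such that $f=\sum\theta_{e,o}g_{e,o}$ satisfies $|f(\zeta)|\le2^{-\beta}$ for $0\le\zeta\le k$. Fix such a $\theta$.

*2) Small $t$:* For $t\in[0,1]$ we have $F(t)=\mathbb Ef(Z)$ with $Z\sim\mathrm{Bin}(n,t)$, and $|f|\le1$ on $\{0,\dots,n\}$. If $t\le t_0:=k/(6n)$, then
$$\Pr[Z\ge k]\le\binom nkt^k\le(\mathrm e/6)^k\le2^{-k}.$$
Hence $|F|\le m:=2^{1-\min\{k,\beta\}}\le1$ on $[0,t_0]$.

*3) Continuation to $\tau$:* Put $v_0=t_0/(1-t_0)$. For $\operatorname{Re}y>0$, let $v=\sqrt{y^2+v_0^2}$, using the principal root, and let $t=v/(1+v)$. Since $\operatorname{Re}v>0$, both $|t|$ and $|1-t|$ are at most $1$. Thus $H(y)=F(t)$ is analytic and bounded by $1$ on the right half-plane. Its boundary values on the segment $[-iv_0,iv_0]$ correspond to $t\in[0,t_0]$, so they are bounded by $m$.

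The two-constants theorem [15] states that then $|H(y)|\le m^\omega$, where $\pi\omega$ is the angle that the segment subtends at $y$. The value $t=\tau$ corresponds to $v=\tau/(1-\tau)$ and the positive real point $y=\sqrt{v^2-v_0^2}$. There,
$$\omega=\frac2\pi\arcsin\frac{v_0}{v}\ge\frac{k(1-\tau)}{3\pi n}.$$
Since $\omega\le1$ and $\ln2/(3\pi)>1/14$, we obtain $|F(\tau)|\le\eta$. ∎

*Proof of Theorem 1(a):*

*1) Accuracy of the score:* Use the weights of Lemma 1 in (2). Fix $a,b$. As in [1], label a resource $(e,x,o)$ if $e$ agents use it only in $a$, $x$ use it in both, and $o$ use it only in $b$. Only resources used in $a$ or $b$ matter, and their total value is at most $W(a)+W(b)$.

If $x\ge1$, the resource is covered with probability $1=g_{0,0}$ after any deviation toward $b$. If $x=0$, it is covered with probability $1-g_{e,o}(\zeta)$ after a random deviation of size $\zeta$, and with probability $1-\tau^e(1-\tau)^o$ in $W_\tau(a,b)$. Each entry used in (2) is read with error at most $2^{-\beta}(W(a)+W(b))$. Lemma 1 therefore gives
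$$|\widehat W(a,b)-W_\tau(a,b)|\le2\eta\,\big(W(a)+W(b)\big)\le4\eta W^\star.\tag{3}$$

For every nondecreasing concave $w$ we also have
$$W_\tau(a,b)\ge\tau W(b).\tag{4}$$
Indeed, suppose $y\ge1$ agents use a resource in $b$, and $Y$ of them are selected to switch. The load is then at least $Y$, while $w(Y)\ge w(y)Y/y$ and $\mathbb EY=\tau y$.

*2) The criterion:* Take $\tau=1-14\ln S/S$, so that $\eta=2/S$. If $\tau<1/2$, the claim is trivial for $C\ge28$. Otherwise, note that $2^{-\beta}\le\eta$ because $\beta\ge S$. Accept a reading at $a$ if
$$(1-\eta)\widehat W(a,b)\le(1+4\eta)\widetilde W(a)\quad\text{for all }b.$$
By (3), every reading of an optimal $a$ is accepted. Conversely, if a reading of $a$ is accepted, take $b$ optimal. Then (3) and (4) give
$$\frac{W(a)}{W^\star}\ge\frac{(1-\eta)(\tau-4\eta)}{(1+4\eta)(1+\eta)}=1-O\Big(\frac{\ln S}S\Big).\qquad∎$$

The impossibility results need two further lemmas. As in [11], they use duality to turn bounds on polynomials into instances that cannot be told apart.

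**Lemma 2.** *Let $1\le D\le M$, $M\ge2$ and $\ell\ge1$ be integers, and put $s=D^2/M$. Let $\Lambda$ be a linear functional on polynomials $r$ of degree less than $D$, with $|\Lambda(r)|\le\max_{[1,M]}|r^{(\ell)}|$. Then $\Lambda(r)=\sum_{o=1}^M\rho_or(o)$ for some $\rho$ with*
$$\|\rho\|_1\le K\exp(Ks)\,(6s/\ell)^\ell,$$
*where $K$ is an absolute constant.*

*Proof.* We use two published inequalities for a real polynomial $P$ of degree $d\le m$.

- If $|P|\le1$ on $\{0,\dots,m\}$, then $|P|\le K\exp(Kd^2/m)$ on $[0,m]$ (Coppersmith–Rivlin [16]).
- On $[0,m]$, $\max|P^{(\ell)}|\le\dfrac{(2d^2/m)^\ell}{1\cdot3\cdots(2\ell-1)}\max|P|$ (the Markov brothers' inequality [17]).

Apply them with $m=M-1$ and $d\le D-1$, so that $d^2/m\le s$. The denominator above is at least $\ell!\ge(\ell/\mathrm e)^\ell$. Hence
$$|\Lambda(r)|\le K\exp(Ks)(6s/\ell)^\ell\max_{o\in[M]}|r(o)|.$$
The Hahn–Banach theorem extends $\Lambda$ to $\mathbb R^M$ with the same bound. ∎

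Now identify the joint actions of a two-action game with $z\in\{0,1\}^n$. Call a function *covering* if it is the welfare of such a covering game. Covering functions are closed under nonnegative combinations and include the nonnegative constants.

A *conjunction* $Q$ is a product of $|Q|$ factors $z_i$ or $1-z_i$ in distinct variables. The function $1-Q$ is covering: use one resource, placed in each action that makes a factor vanish. If $|Q|\ge1$, splitting according to the first vanishing factor writes $1-Q$ as a sum of $|Q|$ conjunctions $Q_i$. Hence $|Q|-1+Q=\sum_i(1-Q_i)$ is covering too.

Say that $f$ has *cost at most $\mu$* if $f=\sum_Qc_QQ$ with $\sum_Q|c_Q|\max\{1,|Q|\}\le\mu$. The preceding remarks show that in this case
$$|f|\le\mu\quad\text{and}\quad\mu-f\text{ is covering.}\tag{5}$$

For $z\in\{0,1\}^{n'}$, let $A_j(z)$ be the average of $\prod_{i\in J}z_i$ over all $j$-subsets $J\subseteq[n']$.

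**Lemma 3.** *Let $k\le n/12$, $n/2\le n'\le n$ and $2\le j\le n'$. There is a function $f_j$ on $\{0,1\}^{n'}$, of cost at most $\mu_j$, such that*
$$|A_j(z)-f_j(z)|\le(1+\mu_j)2^{-\beta}$$
*whenever $z$ has at most $k$ ones. Here $\mu_2=O(S)$ if $S\le1$. For an absolute constant $K_1$, we have $\mu_j\le2^{-j}$ if $S\ge1$ and $j\ge K_1S$.*

*Proof.*

*1) Parameters:* If $\beta\ge k$, take $D=k$ and $M=n'$. Otherwise take $D=\lceil\beta\rceil$ and $M=\lfloor Dn'/(6k)\rfloor$. In both cases $D\le M\le n'$ and $D^2/M\le48S$.

Let $z$ have at most $k$ ones. A random $M$-subset of the variables contains more than $D$ of these ones with probability at most $2^{-\beta}$. In the first case the probability is zero. In the second it is at most $\binom kD(M/n')^D\le(\mathrm e/6)^D$.

If $j>D$, take $f_j=0$. This suffices because $A_j(z)=0$ in the first case and $A_j(z)\le(k/n')^j\le2^{-\beta}$ in the second. From now on assume $j\le D$.

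*2) An identity on $M$ variables:* Consider $M$ variables, of which $\zeta\le D$ equal one. Let $q(o)$ be the average of $\prod_{i\in O}(1-z_i)$ over their $o$-subsets $O$. Then $q(o)=\binom{M-o}\zeta/\binom M\zeta$ is a polynomial in $o$ of degree $\zeta$, with $q(0)=1$. Thus $r(o)=(1-q(o))/o$ is a polynomial of degree less than $D$.

By inclusion–exclusion, on these $M$ variables,
$$A_j=\sum_{o=0}^j(-1)^o\binom joq(o)=j\sum_{o=1}^j(-1)^{o-1}\binom{j-1}{o-1}r(o).$$
Up to sign, the last sum is a finite difference of order $j-1$, so it is bounded by $\max_{[1,M]}|r^{(j-1)}|$. Lemma 2 gives coefficients $\rho_o$, independent of $z$, with
$$A_j=j\sum_{o=1}^M\rho_o\,\frac{1-q(o)}o\qquad\text{whenever }\zeta\le D.\tag{6}$$
As a function of $z$, each $(1-q(o))/o$ has cost at most $2$. The right side of (6) therefore has cost at most
$$\mu_j:=2jK\exp(48KS)\Big(\frac{288S}{j-1}\Big)^{j-1}.$$
This quantity satisfies both stated bounds.

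*3) Averaging:* Let $f_j$ be the average of the right side of (6) over all $M$-subsets of the $n'$ variables. The left sides average to $A_j$. The two sides agree except on a fraction at most $2^{-\beta}$ of the subsets, where they differ by at most $1+\mu_j$. ∎

*Proof of Theorem 1(c):* We may assume $S\le1/12$, which implies $k\le n/12$. Apply Lemma 3 with $n'=n$ and $j=2$. Let $G^0$ be a two-action game with constant welfare $1+\mu_2$. Given $a$, let $z$ indicate the agents that deviate from $a$, and define
$$W(z)=\big(1+A_2(z)\big)+\big(\mu_2-f_2(z)\big).$$
The first term is covering because each $1+z_iz_j$ is, and the second is covering by (5). By Lemma 3, the table of $W$ at $a$ is a reading of the table of $G^0$. Also $W(a)\le1+2\mu_2$, while $W(1,\dots,1)\ge2$. Proposition 1 gives $\Phi\le1/2+\mu_2$. ∎

*Proof of Theorem 1(b):* Let $d=\lceil K_2S\rceil$, with the absolute constant $K_2$ so large that
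$$d/4\ge\max\{2,K_1S\},\qquad(d+1)2^{-d/4}\le1,\qquad \exp(-d/8)+2\cdot2^{-d/4}\le\frac{\ln d}{32d}.$$
Since $2\le S\le k^2/n$, a small enough $c$ ensures $d\le n/2$ and $k\le n/12$.

*1) The base game:* If $z$ has $\zeta$ ones, put
$$W^0(z)=4-g_{1,1}(\zeta)-g_{d,0}(\zeta)-g_{0,d}(\zeta).$$
Each $g_{e,o}$ is an average of conjunctions, so $W^0$ is covering. Moreover $W^0\ge2$, because $g_{d,0}+g_{0,d}\le1$. This game rewards agreement but penalizes near-unanimity. We claim that
$$W^0(z)\le4-\frac{\ln d}{16d}\quad\text{for all }z.\tag{7}$$
By symmetry, assume $t=\zeta/n\le1/2$. If $t\ge\ln d/(8d)$, use $g_{1,1}(\zeta)\ge t/2$. Otherwise use
$$g_{0,d}(\zeta)\ge(1-2t)^d\ge\exp(-4td)\ge d^{-1/2}.$$

*2) A twin at every state:* Fix $a$. By symmetry, assume that $n'\ge n/2$ agents play $0$ at $a$. Write $z'$ for their variables and $z''$ for the others.

Let $p_j$ be the probability that a random $d$-subset of agents contains exactly $j$ of these $n'$ agents. For $p_j>0$, let $B_j(z'')$ be the average product of $d-j$ distinct variables from $z''$. Then
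$$g_{d,0}(\zeta)=\sum_jp_jA_j(z')B_j(z'').$$
Replace $A_j$ by $f_j$ for $j\ge d/4$, obtaining
$$W=(1-g_{1,1})+(1-g_{0,d})+\Big(1-\sum_{j<d/4}p_jA_jB_j\Big)+\Big(1-\sum_{j\ge d/4}p_jf_jB_j\Big).$$
The first three terms are covering. The sum in the fourth has cost at most $(d+1)2^{-d/4}\le1$, so that term is covering by (5).

Within distance $k$ of $a$, the vector $z'$ has at most $k$ ones. There Lemma 3 gives $|W-W^0|\le2\cdot2^{-\beta}\le2^{-\beta}W^0$. Hence $W$ is a twin at $a$.

*3) The loss:* At $a$ we have $z'=0$, so $W(a)\le W^0(a)+2^{-d/4}$. Hoeffding's inequality for sampling without replacement gives $\sum_{j<d/4}p_j\le\exp(-d/8)$. Therefore
$$W(1,\dots,1)\ge4-\exp(-d/8)-2^{-d/4}.$$
By (7), $W(1,\dots,1)-W(a)\ge\ln d/(32d)$. Since $W(1,\dots,1)\le5$, Proposition 1 yields $\Phi\le1-\ln d/(160d)$. This proves the claim, as $d=\Theta(S)$. ∎

*Proof of Proposition 2:* Use Lemma 1 with $\tau=1-\varepsilon$ and $\beta=\infty$. The hypothesis gives $\eta<\varepsilon/(16n)$. Define
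$$V(a)=\max_b\,(1-\varepsilon/n)^{\operatorname{dist}(a,b)}\,W_\tau(a,b),$$
and define $\widehat V$ in the same way from $\widehat W$. By (3) and (4),
$$|\widehat V-V|\le4\eta W^\star,\qquad V\ge(1-\varepsilon)^2W^\star\ge W^\star/2.$$

Suppose the maximum in $V(a)$ is attained at some $b$ with $b_i\ne a_i$. Put $a'=(b_i,a_{-i})$ and $b'=(a_i,b_{-i})$. Conditioning on the choice of agent $i$ gives
$$W_\tau(a,b)=\tau W_\tau(a',b)+(1-\tau)W_\tau(a,b').$$
Maximality of $b$ implies $W_\tau(a,b')\le W_\tau(a,b)$, and hence $W_\tau(a',b)\ge W_\tau(a,b)$. Since $a'$ is one step closer to $b$,
$$V(a')\ge\frac{V(a)}{1-\varepsilon/n}\ge V(a)+\frac{\varepsilon W^\star}{2n}>V(a)+8\eta W^\star.$$
Thus $\widehat V(a')>\widehat V(a)$. At a Nash equilibrium of $\widehat V$, the maximizer must therefore be $b=a$. Then $W(a)=V(a)\ge(1-2\varepsilon)W^\star$. ∎

*Proof of Theorem 2(a):* Let $\varepsilon=K_3\sqrt n/k$ for a large absolute constant $K_3$. We may assume $\varepsilon\le1/4$.

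*1) The utility rule:* On $\{0,\dots,n\}$, concavity and monotonicity give $w(j)=\sum_{d=1}^nc_d\min\{j/d,1\}$ with $c_d\ge0$. The function
$$h(y)=\frac{\min\{-\ln(1-y),\,1\}}{y}$$
extends to a Lipschitz function on $[0,1]$ with $h\ge1$. Jackson's theorem [18] states that a Lipschitz function is uniformly approximated by polynomials of degree $L$, with error at most a constant times its Lipschitz constant divided by $L$. So there is a polynomial $P$ of degree $O(1/\varepsilon)$ with $|P-h|\le\varepsilon$ on $[0,1]$. Write
$$yP(y)=\sum_{i=1}^L\gamma_i\big(1-(1-y)^i\big),\qquad L=O(1/\varepsilon).$$

As a polynomial in $1-y$, this is bounded by $2$ on $[0,1]$. Its coefficients in the shifted Chebyshev basis are therefore at most $4$ in absolute value. The $i$th basis polynomial has coefficients of total absolute value at most $6^i$. Hence $\sum_ii|\gamma_i|\le\exp(K_4/\varepsilon)$ for an absolute constant $K_4$.

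Define
$$u(j)=\sum_dc_d\sum_i\gamma_i\big(1-\exp(-ij/d)\big).$$
Substituting $y=1-\exp(-j/d)$ shows that $(1-\varepsilon)w\le u\le(1+\varepsilon)w$.

*2) Extrapolating $U$:* For $\xi\in[0,1]$, the rule $1-\xi^j$ generates the welfare of a covering game. To see this, replace each resource $r$ by copies $(r,J)$, $J\subseteq N$, that only the agents in $J$ can cover. Give $(r,J)$ the value $v_r(1-\xi)^{|J|}\xi^{n-|J|}$.

Take $\tau=1-\varepsilon$, and define $\widehat U$ and $U_\tau$ as for $W$. Apply the first inequality in (3) to each term of $u$, and use $1-\exp(-ij/d)\le i\min\{j/d,1\}$. Since $S=K_3^2/\varepsilon^2$,
$$|\widehat U(a,b)-U_\tau(a,b)|\le8\exp\Big(\frac{K_4-K_3^2/14}{\varepsilon}\Big)W^\star\le\varepsilon W^\star$$
when $K_3$ is large enough.

*3) The criterion:* Accept $a$ if $(1-\varepsilon)\widehat U(a,b)\le(1+2\varepsilon)U(a)$ for all $b$. An optimal $a$ passes, because $\widehat U\le(1+2\varepsilon)W^\star$ and $U(a)\ge(1-\varepsilon)W^\star$. For optimal $b$, (4) gives $\widehat U(a,b)\ge(1-3\varepsilon)W^\star$. Every accepted $a$ therefore has $W(a)\ge(1-O(\varepsilon))W^\star$. ∎

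*Proof of Theorem 2(b):* We may assume $k\le n/4$. Let $w(0)=0$ and
$$w(j)=1+\frac kn\Big(1-\max\Big\{0,\,1-\frac{j-1}k\Big\}^2\Big),\qquad j\ge1.$$
This rule is nondecreasing and concave, with $w(1)=1$ and $\gamma:=w(2)-1\le2/n$.

Form the pair game on $m=n-1$ agents, and put $\alpha=(1-\gamma)/(m(m-1))$. Add one resource of value $v=\alpha kn=O(k/n)$. The remaining agent always uses it, and the others use it in action $1$. By (1), when $\zeta\le k$ agents play $1$, the welfare is
$$1+\frac{p\zeta}m-\alpha\zeta(m-\zeta)+v+\alpha(2k\zeta-\zeta^2).$$
For $p=\alpha m(m-2k)=1-O(k/n)$, this is the constant $1+v$. The all-one state has welfare at least $1+p$.

Let $G^0$ have the same action labels and constant welfare $1+v$. After relabelling actions, the game above is a twin of $G^0$ at any joint action. Proposition 1 bounds the guarantee by $(1+v)/(1+p)=1/2+O(k/n)$. ∎

*Proof of Theorem 2(c):* Here $S=k^2/n$, which we may assume is below a small absolute constant. The change of measure in step 1 is as in [19], and the product in step 2 resembles the partition systems of [20].

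*1) Two random sets:* Put $h=\lceil S^{-1/2}\rceil\le n$. Apply Lemma 2 to $(r(1)-r(h))/h$, with $D=k$, $M=n$ and $\ell=1$. This gives $\rho$ with $\|\rho\|_1=O(\sqrt S)$ and
$$r(1)-r(h)=\sum_o\rho_or(o)\qquad\text{for }\deg r<k.$$
Write $\rho=\rho^+-\rho^-$, and let $\delta_o$ be the unit mass at $o$. The nonnegative measures $\nu=\delta_h+\rho^+$ and $\nu'=\delta_1+\rho^-$ agree on polynomials of degree less than $k$. In particular, they have the same total mass $Z$, and $1\le Z\le1+O(\sqrt S)$.

Let $O\subseteq N$ be a random set that has size $o\ge1$ with probability $\nu(o)/(oZ)$ and is otherwise empty. Given its size, it is uniform. Define $O'$ from $\nu'$ in the same way.

For $1\le|J|\le k$, the polynomial $\binom o{|J|}/o$ has degree less than $k$. Hence $\Pr[J\subseteq O]=\Pr[J\subseteq O']$. By inclusion–exclusion, $O\cap J$ and $O'\cap J$ have the same distribution whenever $|J|\le k$. Moreover,
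$$\Pr[i\in O]=\frac1n,\qquad\sigma:=\Pr[O\ne\emptyset]\le\frac1h+\|\rho\|_1=O(\sqrt S),\qquad\Pr[O'\ne\emptyset]\ge\frac1Z.$$

*2) The base game:* Every agent has actions $1,\dots,n+1$. The resources are the tuples $(O_1,\dots,O_{n+1})$ of subsets of $N$. The value of a tuple is its probability under independent draws of $O$. Action $j$ of agent $i$ covers the tuples with $i\in O_j$.

Given $a$, let $\phi_j$ be the probability that $O_j$ contains an agent playing $j$. Then $\phi_j\le\sigma$ and $\sum_j\phi_j\le1$, so
$$W^0(a)=1-\prod_j(1-\phi_j)\le1-\exp\Big(-\frac1{1-\sigma}\Big)=1-\frac1{\mathrm e}+O(\sqrt S).$$

*3) A twin at every state:* Some action $j$ is played by nobody at $a$. Draw $O_j$ from the distribution of $O'$ instead, and leave the other coordinates unchanged.

Within distance $k$ of $a$, at most $k$ agents play $j$. By step 1, the value-weighted distribution of resource loads is then the same in both games. Their tables at $a$ thus agree for every utility rule. In the twin, the state where everyone plays $j$ has welfare at least $1/Z=1-O(\sqrt S)$. Proposition 1, applied to the collection of all these tables, gives the bound $1-1/\mathrm e+O(k/\sqrt n)$. ∎
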